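# A sharp stationarity threshold for generalized Beta ARMA models with exogenous variables and a double moving average unit root

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Beta AR model of Liu and Andrews is stationary and geometrically ergodic for all parameter values, because past observations enter through a bounded $x$-link function. We determine how far this extends when moving average terms are restored. We assume a regular monotone $x$-link, coprime AR and MA polynomials, and bounded, uniformly ergodic exogenous variables whose contribution has long-run variance $\sigma^2>0$. The only MA zero allowed in the closed unit disc is $1$, with multiplicity $d$. Geometric ergodicity persists for $d=0$, and for $d=1$ it holds exactly under a mean reversion condition. For $d\ge3$ there is no stationary solution. For $d=2$ there is one if and only if mean reversion holds and $\sigma^2$ is below an explicit threshold $\sigma_c^2$. Thus a bounded i.i.d. regressor can destroy stationarity. Below the threshold, the mixing coefficients of the observations decay like $n^{-\gamma+o(1)}$, with $\gamma=\frac32(\sigma_c^2/\sigma^2-1)$.

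## 1 Introduction

Limit theory for monitoring a time series of proportions usually starts from stationarity and mixing. Liu and Andrews obtain both by passing past observations through a bounded function, such as a truncated logit. Their model is geometrically ergodic with no restriction on the coefficients, for order one [1, Theorem 3.1] and for higher orders [2, Theorem 2.1]. They derive it from the $\beta$ARMA model [3], but leave out the moving average terms.

In this paper we put those terms back and ask how much stability the bounded $x$-link provides. It is enough to absorb one moving average unit root, and never enough for three. With two, the answer depends on the size of the exogenous effect. For example, take an ARMA(1,2) model with MA polynomial $(1-z)^2$, AR coefficient $\varphi_1<1$, zero intercept, the logit truncated at $\pm U$, and a centered bounded i.i.d. exogenous term of variance $\sigma^2>0$. This model has a stationary solution exactly when
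$$\sigma^2<2(1-\varphi_1)U^2,$$
and that solution is never geometrically mixing.

Section 2 reviews earlier work. Section 3 gives the model and the assumptions, and treats every multiplicity of the root $1$ other than two. Section 4 contains the main results, which are the threshold and the exact polynomial exponents for a double root. Section 5 draws a consequence for invertible models near the boundary, and Section 6 evaluates the threshold in two examples. The proofs are in Section 7.

## 2 Literature Review

The $\beta$ARMA model [3] follows the GARMA construction [4], and a version with martingale difference errors is studied in [5]. The results closest to ours concern bounded transformations of past observations. Woodard, Matteson and Henderson [6] treat GARMA(1,1) models with a truncated link when $|\theta_1|<1$. Franchi and Truquet [7, Propositions 2.3 and 3.2] treat Dirichlet models whose latent recursion has spectral radius below one. Both conditions exclude unit roots. Under contraction conditions, exogenous variables typically need only a logarithmic moment, and the size of their coefficients does not matter [8].

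Polynomial mixing is known for other time series with a single unit root, including nonlinear autoregressions [9] and softplus INGARCH models [10]. Our mechanism is different. The predictor oscillates, and all the inputs that drive it are bounded.

Several ideas used below come from other fields. A predictor with $d$ unit roots and bounded feedback is a chain of $d$ integrators with saturated control. Saturated linear feedback cannot globally stabilize such a chain in continuous time when $d\ge3$ [11, 12], and our result for $d\ge3$ is a stochastic counterpart of that fact. In discrete time, even $d=2$ can have periodic orbits [13]. Our small set argument uses controllability with small inputs, as in [14].

The closest precedent for the threshold is Hairer's model of two oscillators [15]. It has an invariant law only up to a critical temperature, with algebraic convergence rates depending on the temperature. Like that work, we study an energy function. The passage from its first two moments to recurrence properties follows Lamperti [16] and Aspandiiarov, Iasnogorodski and Menshikov [17].

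We know of no earlier determination of the stationarity region, or of the mixing rate, for a bounded-link ARMA model with a multiple unit root. The main difficulty comes from discrete time. The overshoot at each sign change of the predictor alters the energy by the same order as the damping does, so the exact constant requires an equidistribution estimate.

## 3 Generalized Beta ARMA Model based on GLM

**Generalized Beta ARMA($p,q$).** Let $\mathcal C_t$ contain the past and the current exogenous vector $\boldsymbol W_t$. The model is
$$X_t\mid\mathcal C_t\sim\mathrm{Beta}(\tau\mu_t,\tau(1-\mu_t)),\qquad \eta_t=\mathrm{logit}(\mu_t)\in\mathbb R,$$
$$\eta_t=\varphi_0+\sum_{i=1}^p\varphi_i\mathcal A(X_{t-i})+\boldsymbol W_t^T\boldsymbol\phi+\sum_{j=1}^q\theta_j\{\mathcal A(X_{t-j})-\eta_{t-j}\}.\tag{1}$$
Without the last sum, this is the model of [1]. When $\mathcal A$ is the truncated logit, the last sum is the moving average term of [3], truncated as in [6].

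Put $\Phi(z)=1-\sum_{i=1}^p\varphi_iz^i$ and $\Theta(z)=1+\sum_{j=1}^q\theta_jz^j$, with $q=\deg\Theta\ge1$. Let $B$ be the backshift and $\Delta=1-B$. Then (1) reads
$$\Theta(B)\eta_t=\varphi_0+\boldsymbol W_t^T\boldsymbol\phi-\{\Phi(B)-\Theta(B)\}\mathcal A(X_t).\tag{2}$$
The following three assumptions hold throughout.

**Assumption 1.** $\{\boldsymbol W_t\}$ is a uniformly ergodic weak Feller chain on a compact subset of $\mathbb R^l$. Given all variables up to time $t$, the law of $\boldsymbol W_{t+1}$ depends only on $\boldsymbol W_t$. Under its stationary law,
$$\sigma^2:=\sum_{k\in\mathbb Z}\mathrm{Cov}(\boldsymbol W_0^T\boldsymbol\phi,\boldsymbol W_k^T\boldsymbol\phi)>0.$$

**Assumption 2.** $\mathcal A$ is nondecreasing and Lipschitz on $[0,1]$, and has a continuous positive derivative on some subinterval. We write $L=\mathcal A(0)$ and $U=\mathcal A(1)$.

**Assumption 3.** $\Phi$ and $\Theta$ have no common zero, and $\Theta(z)=(1-z)^d\Theta_0(z)$, where $d\ge0$ and $\Theta_0$ has no zero in $|z|\le1$.

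Apart from $\sigma^2>0$, Assumption 1 holds in the setting of [1], by [18, Theorem 16.2.5]. It also allows discrete regressors. Assumption 2 covers the identity, and the logit and complementary log-log links truncated at a positive level.

### 3.1 Properties of Beta ARMA($p,q$)

With $r=\max(p,q)$, the vector
$$Y_t=(\boldsymbol W_t;\ \eta_t,\dots,\eta_{t-q+1};\ X_{t-1},\dots,X_{t-r})$$
is a Markov chain, with kernel $P$. A *stationary solution* is a stationary version of this chain. A set of states is *bounded* if its $\eta$-coordinates are bounded.

The right side of (2) is bounded. The last $q-d$ values of $\Delta^d\eta_t$ therefore follow a linear recursion with bounded input, and this recursion contracts in a suitable norm. Every path enters a large ball of that norm in finite time and stays there. We restrict the chain to this absorbing set, which carries every invariant law. On it, $\Delta^d\eta_t=O(1)$. Constants $c,C>0$ may change from line to line, and $O(\cdot)$ is uniform in the starting state.

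**Lemma 3.1.** *Every bounded set $K$ is small. That is, $P^n(y,\cdot)\ge\epsilon\nu$ for all $y\in K$, for some $n$, some $\epsilon>0$ and some probability $\nu$.*

See Section 7.1 for the proof. For $d\ge1$, Assumption 3 gives $\Phi(1)\ne0$ and $\Theta_0(1)>0$. Define
$$\bar A=\frac{\varphi_0+\mathbb E\boldsymbol W_0^T\boldsymbol\phi}{\Phi(1)},\qquad f_t=\frac{\Phi(1)}{\Theta_0(1)}\{\mathcal A(X_t)-\bar A\},\qquad\omega^2=\frac{\sigma^2}{\Theta_0(1)^2},$$
where the expectation is the stationary one. The *mean reversion condition* is
$$\Phi(1)>0\quad\text{and}\quad L<\bar A<U.\tag{R}$$
Under (R), $f_t$ ranges over $[-a_-,a_+]$, where
$$a_+=\frac{\Phi(1)(U-\bar A)}{\Theta_0(1)}>0,\qquad a_-=\frac{\Phi(1)(\bar A-L)}{\Theta_0(1)}>0.$$

**Lemma 3.2.** *Let $d\ge1$.*

*(a) There is a function $v_t$ of $Y_t$ such that*
$$v_t=\Delta^{d-1}\eta_t+O(1),\qquad v_{t+1}=v_t-f_t+\varepsilon_{t+1}.\tag{3}$$
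*Here $\varepsilon_t$ is a bounded martingale difference, a function of $(\boldsymbol W_{t-1},\boldsymbol W_t)$, with stationary variance $\omega^2$.*

*(b) Suppose $L<\bar A<U$. For every bounded $K$ and every $s$, there is $n$ such that*
$$\inf_{y\in K}\mathbb P_y(\Delta^k\eta_n\ge s\text{ for all }0\le k<d)>0.$$

**Theorem 3.1.** *Under Assumptions 1–3:*

*(a) If $d=0$, or if $d=1$ and (R) holds, there is a unique stationary solution and the chain is geometrically ergodic.*

*(b) If $d\ge1$ and (R) fails, there is no stationary solution.*

*(c) If $d\ge3$, there is no stationary solution.*

The proofs are in Sections 7.2 and 7.3. The case $d=0$ is a variant of the results in [6, 7]. The reason for (c) is that each large swing of the predictor multiplies $|v_t|$ by roughly $d-1$ or more. For $d=2$ the factor is one, and lower order terms decide the outcome.

## 4 The stationarity threshold and the asymptotic results under a double unit root

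In this section $d=2$. Define
$$\lambda=1-\frac{\Phi'(1)}{\Phi(1)}+\frac{\Theta_0'(1)}{\Theta_0(1)},\qquad\sigma_c^2=2\lambda\,\Phi(1)^2(U-\bar A)(\bar A-L),\qquad\gamma=\frac32\Big(\frac{\sigma_c^2}{\sigma^2}-1\Big).\tag{4}$$

### 4.1 Energy of the predictor

Assume (R). We regard $v_t$ as a velocity and pair it with a position.

**Lemma 4.1.** *There is a function $x_t$ of $Y_t$ such that*
$$x_t=\eta_t+O(1),\qquad x_{t+1}=x_t+v_t-(1+\lambda)f_t+\varepsilon'_{t+1}.\tag{5}$$
*Here $\varepsilon_t'$ is a bounded martingale difference and a function of $(\boldsymbol W_{t-1},\boldsymbol W_t)$.*

See Section 7.4 for the proof. Let $F_t=a_+$ if $x_t>0$ and $F_t=-a_-$ otherwise, and put $\delta_t=F_t-f_t$. Since $\mathcal A$ is Lipschitz and $\mathbb E(X_t\mid\mathcal C_t)=\mu_t$,
$$\mathbb E(|\delta_t|\mid\mathcal C_t)\le Ce^{-|x_t|}.\tag{6}$$
Away from zero, the predictor thus moves under an almost constant restoring force. Its energy is
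$$H_t=1+\tfrac12\{v_t-(\lambda+\tfrac12)F_t\}^2+F_tx_t.$$
A set of states is bounded exactly when $H$ is bounded on it, and $|\eta_t|\le CH_t$.

The next lemma shows that a fast path overshoots zero by half a step on average, and rarely lands near zero.

**Lemma 4.2.** *Let $s$ be large. Suppose $x_0v_0<0$, $s\le|v_0|\le2s$ and $s^{1.7}/2\le|x_0|\le s^{1.7}$. Let $S$ be the first time with $F_S\ne F_0$. Then*
$$\mathbb E(x_S-v_S/2)=O(s^{0.95}),\qquad\mathbb P\big(\min(|x_{S-1}|,|x_S|)<\sqrt s\big)=O(s^{-0.05}).$$

**Proposition 4.1.** *Start from any state with large energy $H_0=h$. Put $n=\lfloor h^{3/4}\rfloor$ and $T=n\wedge\inf\{t:|H_t-h|>h^{0.9}\}$. Then $|H_t-h|\le2h^{0.9}$ for $t\le T$, and $\mathbb P(T<n)$ decays faster than every power of $h$. Moreover,*
$$\mathbb E(H_T-h)=n\Big\{\frac{\omega^2}2-\lambda a_+a_-+O(h^{-1/40})\Big\},\qquad\mathbb E(H_T-h)^2=nh\Big\{\frac{2\omega^2}3+O(h^{-1/40})\Big\}.\tag{7}$$
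*If $V^{(j)}(h)=O(h^{\kappa-j})$ for $j=1,2,3$, then*
$$\mathbb EV(H_T)-V(h)=\frac{\omega^2n}3\big\{hV''(h)-\gamma V'(h)+O(h^{\kappa-1-1/40})\big\}.\tag{8}$$

The proofs are in Sections 7.5 and 7.6. By (7), the exogenous variables supply energy at a constant rate. Because the $x$-link is bounded, the feedback also removes energy only at a constant rate, however large the energy is. The two rates are equal when $\sigma^2=\sigma_c^2$.

### 4.2 Stationarity and mixing rates

**Theorem 4.1.** *Under Assumptions 1–3 with $d=2$, a stationary solution exists if and only if (R) holds and $\sigma^2<\sigma_c^2$. Under (R), from every starting state:*

*(a) If $\sigma^2<\sigma_c^2$, the chain converges in total variation to its unique invariant law.*

*(b) If $\sigma_c^2\le\sigma^2\le3\sigma_c^2$, it almost surely visits a fixed bounded set infinitely often, but has no invariant probability.*

*(c) If $\sigma^2>3\sigma_c^2$, then $|\eta_t|+|\eta_{t-1}|\to\infty$ almost surely.*

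Let $\alpha_X(n)$ and $\beta_X(n)$ be the strong mixing and absolute regularity coefficients of the observed series.

**Theorem 4.2.** *In case (a) of Theorem 4.1, the stationary solution satisfies*
$$\mathbb P(|\eta_t|>z)=z^{-\gamma+o(1)},\qquad\alpha_X(n)=n^{-\gamma+o(1)},\qquad\beta_X(n)=n^{-\gamma+o(1)},$$
*as $z\to\infty$ and $n\to\infty$.*

The proofs are in Sections 7.7 and 7.8. Neither the threshold nor the exponent depends on $\tau$, or on the shape of $\mathcal A$ between its end values.

**Remark 1.** The proof of the invariance principle in [1, Proposition 4.1] uses exponential mixing, which Theorem 4.2 rules out for a double root. We make no claim about the limit law of the monitoring statistic in that case. We also do not treat $\sigma^2=0$, where Lemma 4.2 is unavailable, or unit roots other than $1$.

## 5 Analysis of invertible models near the boundary

One purpose of the bounded $x$-link in [1] is to stop the series from degenerating at $0$ or $1$. The results above show that this protection is not uniform over invertible models.

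**Theorem 5.1.** *Suppose that Assumptions 1–3 hold, $d\ge1$, and there is no stationary solution. Replace $\Theta$ by $(1-\rho z)^d\Theta_0(z)$. For $\rho<1$ near $1$ the resulting model is geometrically ergodic. Under its stationary law, $\min(X_t,1-X_t)\to0$ in probability as $\rho\uparrow1$.*

See Section 7.9 for the proof.

## 6 Applications of the Threshold

For $p=1$ and $\Theta(z)=(1-z)^2$, formula (4) gives
$$\sigma_c^2=2(1-\varphi_1)(U-\bar A)(\bar A-L).$$
Take $\varphi_0=-0.6$, $\varphi_1=0.1$ and the logit truncated at $0.01$, as in the simulations of [1]. Let the regressor be bounded and i.i.d., with mean zero, variance one and coefficient $\phi\ne0$. Then $\sigma_c^2\approx37.2$, so stationarity is lost at $|\phi|\approx6.10$.

The mixing exponent is about $4.7$ at $\phi=3$ and $0.73$ at $\phi=5$. At the value $\phi=0.1$ used in [1] it exceeds $5000$, so the effect is negligible there. However, the threshold tends to zero as $\bar A$ approaches a truncation bound.

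The threshold can also vanish altogether. For $p=0$ and $\Theta(z)=(1-z)^2(1-\theta z)$ with $1/2\le\theta<1$, we have $\lambda\le0$. Then no $\sigma^2>0$ permits a stationary solution.

## 7 Appendix

### 7.1 Proof of Lemma 3.1

Let $y\in K$ have exogenous coordinate $w$. Let $y^\circ(w)$ be the reference state with the same $w$, all $\eta$-coordinates $0$ and all $X$-coordinates $1/2$. Run (2) from both states with the same exogenous path, and suppose the two values of $\mathcal A(X_t)$ differ by $u_t$ for $t\ge0$. The differences $D_t$ between the predictors satisfy
$$\Theta(z)\sum_{t\ge1}D_tz^{t-1}+b(z)\sum_{t\ge0}u_tz^t=I(z),\qquad b(z)=\frac{\Phi(z)-\Theta(z)}z.$$
The polynomial $I$ collects the initial values. It has degree less than $r$, and its coefficients are bounded over $K$.

By coprimality, $\Theta P_1+bP_2=1$ for some polynomials $P_1,P_2$. For any polynomial $G$, the choice $\sum u_tz^t=IP_2(1-\Theta G)$ makes $\sum D_tz^{t-1}$ a polynomial. The two states then coincide at a time $n$ that does not depend on $y$.

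We can also make $\max_t|u_t|$ arbitrarily small, uniformly over $K$. Indeed, on the unit circle $\Theta(z)/\Theta(\rho z)$ is bounded by $2^q$, and it tends to $1$ almost everywhere as $\rho\uparrow1$. If $G$ is a long Taylor polynomial of $1/\Theta(\rho z)$, Parseval's identity shows that all coefficients of $1-\Theta G$ are small.

Take a compact interval in $(0,1)$ on which $\mathcal A'$ is continuous and positive. Let $J$ be its image, and arrange that $|u_t|\le|J|/3$. During $n$ steps from $K$ the predictor is bounded. So, given the exogenous path, the law of $(\mathcal A(X_t))_{0\le t<n}$ dominates a fixed multiple of Lebesgue measure on $J^n$.

Let $Q(w,\cdot)$ be the law at time $n$ of the reference recursion when its inputs $\mathcal A(X_t)$ are independent and uniform on the middle third of $J$. Translation by $(u_t)$ gives $P^n(y,\cdot)\ge cQ(w,\cdot)$.

Finally, uniform ergodicity gives $n_0$ and a probability $\nu_0$ with $\mathbb P_w(\boldsymbol W_{n_0}\in\cdot)\ge c\nu_0$ for all $w$ [18, Theorem 16.0.2]. Apply the preceding bound to the bounded set reachable from $K$ in $n_0$ steps. This yields $P^{n_0+n}(y,\cdot)\ge c\int\nu_0(dw)Q(w,\cdot)$. ∎

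### 7.2 Proof of Lemma 3.2

(a) For a bounded function $G$ with stationary mean zero, put
$$\hat G(w)=\sum_{k\ge1}\mathbb E_wG(\boldsymbol W_k).$$
This function is bounded and centered. The sequence $G(\boldsymbol W_t)+\Delta\hat G(\boldsymbol W_t)$ is a martingale difference, and its stationary variance is the long-run variance of $G(\boldsymbol W_t)$.

Set
$$e(w)=\frac{(w-\mathbb E\boldsymbol W_0)^T\boldsymbol\phi}{\Theta_0(1)},\qquad y_t=\frac{\Theta_0(B)\eta_t}{\Theta_0(1)}.$$
With $b$ as in Section 7.1 we have $b(1)=\Phi(1)$, so $b(z)/\Phi(1)=1+(1-z)b_1(z)$ for a polynomial $b_1$. Equation (2) becomes
$$\Delta^dy_t=e(\boldsymbol W_t)-f_{t-1}-\Delta b_1(B)f_{t-1}.$$
Put $g=\hat e$ and define
$$v_t=\Delta^{d-1}y_t+b_1(B)f_{t-1}+g(\boldsymbol W_t),\qquad\varepsilon_t=e(\boldsymbol W_t)+\Delta g(\boldsymbol W_t).\tag{9}$$
This gives the recursion in (3). Since $\Delta^d\eta$ is bounded, $\Delta^{d-1}y_t=\Delta^{d-1}\eta_t+O(1)$.

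(b) For some $a>0$, we have $f_t\le-2a$ whenever $X_t$ lies in a certain interval. By Azuma's inequality and for $C$ large, the event that $\sum_{i\le t}\varepsilon_i\ge-C-at$ for all $t$ has probability at least $1/2$. Given the exogenous path, the probability that $f_t\le-2a$ for all $t<n$ is bounded below uniformly over $K$.

On both events, $\Delta^{d-1}\eta_t\ge at-C'$ for $t\le n$, where $C'$ does not depend on $n$. Repeated summation proves the claim for large $n$. ∎

### 7.3 Proof of Theorem 3.1

For $d\ge1$, write $\bar f(\eta_t)=\mathbb E(f_t\mid\mathcal C_t)$. Then
$$v_t=v_0-\sum_{i<t}\bar f(\eta_i)+N_t,$$
where $N_t$ is a martingale with bounded increments. For fixed $\epsilon>0$, Azuma's inequality shows that
$$\mathcal G_s=\{|N_t|\le\epsilon(s+t)\text{ for all }t\}$$
has probability at least $1-Ce^{-cs}$. Under (R), $\bar f(\eta)$ tends to $a_+$ as $\eta\to\infty$ and to $-a_-$ as $\eta\to-\infty$.

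(a) If $d=0$, the whole state space is bounded and hence small.

If $d=1$ and (R) holds, $v_t=\eta_t+O(1)$ has bounded increments. When $|v_t|$ is large, its drift points toward zero and is bounded away from zero. So for small $\epsilon$, the function $e^{\epsilon|v|}$ satisfies a geometric drift condition toward a bounded set. That set is accessible and small, so the chain is irreducible. The chain is aperiodic because any two states lie in a common small set. Now apply [18, Theorem 15.0.1].

(b) If $\bar A\notin(L,U)$, then $f_t$ has constant sign, say $f_t\ge0$. Hence $v_n-v_0\le\sum_{i\le n}\varepsilon_i$. The central limit theorem and $\omega^2>0$ show that $v_n-v_0$ is not tight, which excludes stationarity.

If $L<\bar A<U$ and $\Phi(1)<0$, choose $\epsilon<1/4$ and $M$ with $\bar f\le-2\epsilon$ on $[M,\infty)$. Start with $\Delta^k\eta_0\ge s$ for all $k<d$, where $s$ is large. On $\mathcal G_s$, induction gives
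$$\eta_t\ge\Delta^{d-1}\eta_t\ge s/2+\epsilon t\qquad(t\ge1).$$
By Lemma 3.2(b), $\eta_t\to\infty$ with positive probability from every state. This again excludes stationarity.

(c) We may assume (R). If an invariant law exists, so does an ergodic one, $\pi$. Fix a small $\epsilon$. Choose $M$ so that $\pi(|\eta|<M)>0$ and $\bar f$ is within $\epsilon$ of its limits outside $(-M,M)$.

Call a state *positive of size $s$* if $\Delta^k\eta_0\ge0$ for $k\le d-2$ and $\Delta^{d-1}\eta_0=s$. Define negative states symmetrically. Start from a positive state of large size $s$, and let $S$ be the first $t\ge1$ with $\eta_t<M$. On $\mathcal G_s$,
$$|\Delta^{d-1}\eta_t-(s-a_+t)|\le2\epsilon(s+t)\qquad(t\le S).\tag{10}$$
In particular $S<\infty$. Summing (10) $j$ times gives, for $1\le t\le S$,
$$\Delta^{d-1-j}\eta_t\ge\binom{t+j-1}{j}\Big\{(1-2\epsilon)s-(a_++2\epsilon)\frac{t+j}{j+1}\Big\}.$$
The case $j=d-1\ge2$ shows that $S>2.8s/a_+$. By (10), $\Delta^{d-1}\eta_S\le-1.7s$.

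The case $j=1$ shows that $\Delta^{d-2}\eta_t\ge0$ up to time $1.5s/a_+$. By (10), this sequence decreases from then until $S$. So once it is negative, it stays negative up to $S$. The same property passes successively to each lower difference, since each starts nonnegative and can turn negative only after the next higher one has done so.

Since $\Delta\eta_S<0$, it follows that $\Delta^k\eta_S<0$ for $1\le k<d$. As $\Delta^d\eta$ is bounded, the state at time $S+1$ is negative and has size at least $1.5s$.

Now iterate with alternating signs. The failure probabilities sum to less than one if $s$ is large. On success, the swing lengths tend to infinity, and each swing contains at most two times with $|\eta_t|<M$. By Lemma 3.2(b), such times have limiting frequency zero with positive probability from every state. This contradicts the ergodic theorem under $\pi$. ∎

### 7.4 Proof of Lemma 4.1

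Because $\Theta(1)=\Theta'(1)=0$, we have $b_1(1)=1-\Phi'(1)/\Phi(1)$. Write $b_1(z)=b_1(1)+(1-z)b_2(z)$ and $\vartheta=\Theta_0'(1)/\Theta_0(1)$, so that $\lambda=b_1(1)+\vartheta$. Define
$$x_t=y_t+\vartheta v_t+b_2(B)f_{t-1}-\hat g(\boldsymbol W_t).$$
Since $\Delta^2\eta$ is bounded, $y_t=\eta_t-\vartheta\Delta\eta_t+O(1)$. Hence $x_t=\eta_t+O(1)$. By (9),
$$\Delta x_t=v_t+\vartheta\Delta v_t-b_1(1)f_{t-1}-\{g(\boldsymbol W_t)+\Delta\hat g(\boldsymbol W_t)\}.$$
Substituting (3) gives (5), with $\varepsilon_t'=(1+\vartheta)\varepsilon_t-g(\boldsymbol W_t)-\Delta\hat g(\boldsymbol W_t)$. ∎

### 7.5 Proof of Lemma 4.2

Call an event *negligible* if its probability decays faster than every power of $s$. By (6) and Markov's inequality, outside a negligible event,
$$|\delta_t|\le s^{-10}\quad\text{whenever }t\le s^2\text{ and }|x_t|\ge\sqrt s.\tag{11}$$

Suppose $x_0>0$, the other case being symmetric. Put $u=-v_0$ and $k=s^{0.7}$. Let $\tilde x_t$ be the position given by (3) and (5) when every $f_t$ is replaced by $a_+$. Then
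$$\tilde x_t=\mathbb E\tilde x_t+\sum_{i=1}^t\{(t-i)\varepsilon_i+\varepsilon_i'\}.\tag{12}$$
Up to time $2k$, the increments of $x_t$, $\tilde x_t$ and $\mathbb E\tilde x_t$ are all $-u+O(k)$. So $S\le2k$, and $x_S-v_S/2=O(s)$ always.

Let $t_0$ be the first integer with $\mathbb E\tilde x_{t_0}\le0$, so that $k/5\le t_0\le1.5k$. Set $R=\tilde x_{t_0}/u$. Its mean is $O(1)$. The variance of $\tilde x_{t_0}$ is $\omega^2t_0^3/3+O(k^2)$, so the standard deviation of $R$ has exact order $s^{0.05}$. By Azuma's inequality, the event $|R|>s^{0.06}$ is negligible.

We use the theorem of Heyde and Brown [19]. Let $D_i$ be martingale differences, with total variance $\Sigma^2$ and sum of conditional variances $Q$. Then the Kolmogorov distance between $\sum D_i/\Sigma$ and the standard normal law is at most
$$C\Big[\Sigma^{-4}\Big\{\sum\mathbb ED_i^4+\mathbb E(Q-\Sigma^2)^2\Big\}\Big]^{1/5}.$$

For (12) at $t=t_0$, the differences are $O(k)$. Their conditional variances are functions of $\boldsymbol W_{i-1}$ of size $O(k^2)$, and their covariances decay exponentially by uniform ergodicity. Both terms in braces are therefore $O(k^5)$. Since $\Sigma^4$ has order $k^6$, the distance is $O(k^{-1/5})=O(s^{-0.14})$.

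Let $I\subset[0,1)$ be an interval. We sum this error over the $O(s^{0.06})$ relevant integer translates of $I$. A normal law gives the union of all translates probability $|I|$, up to the total variation of its density, which here is $O(s^{-0.05})$. Hence the fractional part of $R$ satisfies, uniformly in $I$,
$$\mathbb P(\{R\}\in I)=|I|+O(s^{-0.05}).\tag{13}$$

Thus, with probability $1-O(s^{-0.05})$, we have (11), $|R|\le s^{0.06}$ and $\mathrm{dist}(R,\mathbb Z)\ge s^{-0.1}$. Work on this event. For $|j|\le s^{0.06}+1$,
$$\tilde x_{t_0+j}=u(R-j)+O(s^{0.76}).$$
So $\tilde x$ first becomes negative at $t_1=t_0+\lfloor R\rfloor+1$, and $|\tilde x_t|\ge s^{0.9}/2$ for all $t\le t_1$. Induction using (11) gives $|x_t-\tilde x_t|\le1$ for $t\le t_1$. Therefore $S=t_1$, both $|x_{S-1}|$ and $|x_S|$ exceed $\sqrt s$, and
$$x_S-v_S/2=u(\{R\}-\tfrac12)+O(s^{0.76}).$$
By (13), $\mathbb E\{R\}=\frac12+O(s^{-0.05})$. Both claims follow. ∎

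### 7.6 Proof of Proposition 4.1

*Energy balance.* Put $w_t=v_t-(\lambda+\frac12)F_t$. Equations (3) and (5) give
$$v_{t+1}-(\lambda+\tfrac12)F_t=w_t-F_t+\delta_t+\varepsilon_{t+1},\qquad\Delta x_{t+1}=w_t-\tfrac12F_t+(1+\lambda)\delta_t+\varepsilon'_{t+1}.$$
In $H$, first update $(x,v)$ with $F_t$ held fixed. The two terms $\pm F_t(w_t-F_t/2)$ cancel. Then replace $F_t$ by $F_{t+1}$. The result is
$$\begin{aligned}\Delta H_{t+1}={}&\Delta M_{t+1}+\tfrac12\varepsilon_{t+1}^2-\lambda v_{t+1}\Delta F_{t+1}+(x_{t+1}-\tfrac12v_{t+1})\Delta F_{t+1}\\&+\tfrac12(\lambda+\tfrac12)^2(F_{t+1}^2-F_t^2)+O(\sqrt{H_t}\,|\delta_t|),\end{aligned}\tag{14}$$
where $M$ is the martingale with $M_0=0$ and
$$\Delta M_{t+1}=(w_t-F_t)\varepsilon_{t+1}+F_t\varepsilon'_{t+1}.$$
At a sign change, $|x_{t+1}|\le|\Delta x_{t+1}|$. Hence $|\Delta H_{t+1}|\le C\sqrt{H_t}$, which gives $|H_t-h|\le2h^{0.9}$ for $t\le T$.

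*Passages near zero.* Put $s=\sqrt h$. For $t\le T$ we have $|v_t|\le2s$. If also $x_t$ lies in the strip $|x|\le s^{1.7}$, then $|v_t|=(\sqrt2+o(1))s$. Since $v$ has bounded increments, $x$ then moves monotonically for $cs$ steps, each of size between $s$ and $2s$. It leaves the strip within $O(s^{0.7})$ steps.

So there are $O(n/s)$ passages through the strip up to time $T$. Each contains at most one sign change and at most one time with $|x_t|<\sqrt s$. On the event (11), equation (14) therefore gives
$$H_t-h=M_t+O(n)\qquad(t\le T).\tag{15}$$
The increments of $M$ up to $T$ are $O(s)$, and $s\sqrt n\le s^{1.75}$, whereas $h^{0.9}=s^{1.8}$. By Azuma's inequality, the event $T<n$ is negligible.

All quantities up to time $2n$ are bounded by a power of $s$. We may thus ignore negligible events in expectations, and replace $T$ by $n$.

*The mean.* By uniform ergodicity, $\mathbb E\sum_{t\le n}\varepsilon_t^2=n\omega^2+O(1)$. The passage count gives $\mathbb E\sum_{t<n}|\delta_t|=O(n/s)$. Summing (3) then gives $\mathbb E\sum_{t<n}F_t=O(s)$. Now use summation by parts and the identity $F_t^2=a_+a_-+(a_+-a_-)F_t$:
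$$\mathbb E\sum_{t=1}^nv_t\Delta F_t=O(s)+\mathbb E\sum_{t<n}F_t(F_t-\delta_t-\varepsilon_{t+1})=na_+a_-+O(s).$$

Each entry into the strip at a time in $[1,T]$ is a stopping time at which Lemma 4.2 applies. The sign of the next jump of $F$ is known at that time. Passages in progress at time $0$ or $n$ contribute $O(s)$. Hence
$$\Big|\mathbb E\sum_{t=1}^n(x_t-\tfrac12v_t)\Delta F_t\Big|+s\,\mathbb E\sum_{t<n}|\delta_t|=O\Big(\frac ns\,s^{0.95}+s\Big)=O(nh^{-1/40}).$$
Summing (14) proves the first formula in (7).

*The second moment.* We have
$$\mathbb EM_n^2=\sum_{t<n}\mathbb E(v_t^2\varepsilon_{t+1}^2)+O(ns).$$
Let $j=\lceil\log^2s\rceil$. For $t\ge j$, replace $v_t^2$ by $v_{t-j}^2$, at a cost $O(js)$, and condition on $\mathcal C_{t-j}$. Uniform ergodicity gives
$$\mathbb EM_n^2=\omega^2\,\mathbb E\sum_{t<n}v_t^2+O(jns+js^2).$$
Next,
$$x_{t+1}v_{t+1}-x_tv_t=v_t^2-F_tx_t+x_t\delta_t+x_t\varepsilon_{t+1}+O(s).$$
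Here $x_tv_t=O(s^3)$, and $\mathbb E|x_t\delta_t|\le C$ by (6). Summing gives
$$\mathbb E\sum_{t<n}v_t^2=\mathbb E\sum_{t<n}F_tx_t+O(s^3).$$
Since $v_t^2/2+F_tx_t=h+O(h^{0.9})$, we obtain $\mathbb E\sum_{t<n}v_t^2=\frac23nh\{1+O(h^{-0.1})\}$. Together with (15), this proves the second formula in (7).

Finally, (4) gives $\omega^2/2-\lambda a_+a_-=-\omega^2\gamma/3$. Taylor's formula yields (8), since its remainder is $O(h^{\kappa-3}\cdot h^{0.9}\cdot nh)$. ∎

### 7.7 Proof of Theorem 4.1

By Theorem 3.1(b), we may assume (R). Iterating the stopping time $T$ of Proposition 4.1 defines *sampling times*. We use them only while the sampled energy exceeds a large constant $h_0$. Between consecutive sampling times, the energy changes by a factor less than two. For $V(h)=h^\kappa$, the main term in the braces of (8) is $\kappa(\kappa-1-\gamma)h^{\kappa-1}$.

*Step 1: existence for $\gamma>0$.* Fix $1<\kappa<1+\gamma$. By (8), for $h>h_0$,
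$$\mathbb EH_T^\kappa\le h^\kappa-c\,\mathbb E\sum_{t<T}H_t^{\kappa-1}.$$
Let $\zeta$ be the first $t\ge0$ with $H_t\le h_0$, and put $\mathcal V(y)=\mathbb E_y\sum_{t=0}^\zeta H_t^{\kappa-1}$. Summing over sampling times gives $H^{\kappa-1}\le\mathcal V\le CH^\kappa$. Hence
$$P\mathcal V\le\mathcal V-H^{\kappa-1}+C\le\mathcal V-c\mathcal V^{1-1/\kappa}+C.\tag{16}$$

We use the following case of [20, Proposition 2.2]. If $G\ge1$ satisfies $PG\le G-cG^{1-1/\kappa}$ outside a set, then the hitting time of that set has $\kappa$-th moment at most $CG$. By (16), this applies to two independent copies of the chain, with $G=\mathcal V(y)+\mathcal V(y')$ and a set $K\times K$, where $K$ is bounded.

Whenever both copies are in $K$, Lemma 3.1 couples them within a fixed number of steps, with probability at least $\epsilon$. After a failure, both lie in a fixed bounded set, and we repeat. The number of attempts has a geometric tail. By Minkowski's inequality, the coupling time has $\kappa$-th moment at most $CG$. Thus
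$$\|P^n(y,\cdot)-P^n(y',\cdot)\|_{TV}\le C\{H(y)^\kappa+H(y')^\kappa\}n^{-\kappa}.\tag{17}$$

Integrating $y'$ against $P(y,\cdot)$ shows that $P^n(y,\cdot)$ is Cauchy in total variation, because $\kappa>1$. Its limit $\pi$ is invariant and does not depend on $y$. This proves (a). Averaging (16) along the chain also gives
$$\pi(H^{\kappa-1})<\infty.\tag{18}$$

*Step 2: a lower bound on excursions.* Let $\gamma$ be arbitrary, and suppose $\pi$ is an ergodic invariant law. Choose
$$V(h)=\begin{cases}h^\kappa\text{ with }\kappa>1+\gamma,&\gamma>0,\\ h-h^{0.99},&\gamma\le0.\end{cases}$$
The right side of (8) is positive for large $h$. When $\gamma=0$, this uses $0.01<1/40$.

Enlarge $h_0$ so that $D=\{H\le h_0/2\}$ has positive mass. Let $\tau_D$ be the first return time to $D$. For nonnegative path functionals $G$, Kac's formula states that
$$\mathbb E_\pi G=\int_D\pi(dy)\,\mathbb E_y\sum_{t<\tau_D}G(Y_t,Y_{t+1},\dots).\tag{19}$$
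Lemma 3.2(b) gives $\pi(H>2h_0)>0$. By (19), a set of excursions from $D$ of positive measure reaches an energy in $(2h_0,3h_0]$.

From such a point, sample until the energy leaves $(h_0,h)$, where $h$ is large. Up to that time $V(H)$ is a bounded submartingale whose drift is bounded away from zero, so the exit time is finite. By optional stopping, the exit is through the top with probability at least
$$\frac{V(2h_0)-V(h_0)}{V(2h)}.$$
In that case the path has avoided $D$ and has energy $h_1\in[h,2h]$.

Continue sampling until $|H-h_1|>h_1/2$ or a further time $c_0h$ has elapsed. By (7), the expected increase of $(H-h_1)^2$ in each sampled step is at most $Ch$ times its expected duration. Its final expectation is therefore at most $Ch(c_0h+h^{3/4})$. For small $c_0$, Chebyshev's inequality shows that the time limit comes first with probability at least $1/2$.

Let $\mathcal E_h$ be the event that, before $\tau_D$, there are $\lfloor c_0h\rfloor$ consecutive times with $h/4\le H_t\le6h$. We have proved that
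$$\int_D\pi(dy)\,\mathbb P_y(\mathcal E_h)\ge\frac c{V(2h)}.\tag{20}$$

*Step 3: nonexistence for $\gamma\le0$.* By (19) and (20),
$$\pi(H\ge h/4)\ge\frac{ch}{V(2h)}\ge c'>0$$
for all large $h$. This is impossible. So there is no ergodic invariant law, and hence no invariant law.

*Step 4: recurrence and transience.* The condition $\sigma^2\le3\sigma_c^2$ is equivalent to $\gamma\ge-1$. In that case take $V(h)=\log\log h$, for which
$$hV''-\gamma V'=-\frac1{h\log^2h}-\frac{1+\gamma}{h\log h}.$$
This dominates the error in (8). The sampled process $V(H)$, stopped when $H\le h_0$, is then a nonnegative supermartingale, so its paths are bounded. It cannot stay forever in a bounded range above $h_0$, where its drift is bounded away from zero. So $\{H\le h_0\}$ is reached almost surely from every state. This proves (b).

If $\gamma<-1$, take $V(h)=h^\kappa$ with $1+\gamma<\kappa<0$. This again gives a nonnegative supermartingale. For large $h$, starting from energy at least $h^2$, the probability of ever falling below $h/2$ is at most $h^\kappa$. Lemma 3.2(b) implies that $\sup_tH_t=\infty$ almost surely. Letting $h\to\infty$ gives $H_t\to\infty$ almost surely, which proves (c). ∎

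### 7.8 Proof of Theorem 4.2

*Upper bounds.* Let $1<\kappa<1+\gamma$. Since $|\eta|\le CH$, (18) gives $\mathbb P(|\eta_t|>z)\le Cz^{1-\kappa}$. Next, integrate (17) against $\pi\otimes\pi$, using $\min(1,u^\kappa)\le u^{\kappa-1}$. This shows that the absolute regularity coefficients of $Y$ are $O(n^{1-\kappa})$. Since $X_t$ is a coordinate of $Y_{t+1}$,
$$\alpha_X(n)\le\beta_X(n)\le Cn^{1-\kappa}.$$
Now let $\kappa\uparrow1+\gamma$.

*Lower bound for the tail.* Let $1+\gamma<\kappa<1+2\gamma$. Given a large $n$, put $h=4n/c_0$, and consider the stretch of time in $\mathcal E_h$.

For small $c_2$, any time in this stretch with $|x_t|\le c_2h$ has $|v_t|\ge\sqrt h/2$. For small $c_1$, throughout any block of $\lfloor c_1\sqrt h\rfloor$ times containing such a time, $x$ is monotone with steps of size at least $\sqrt h/4$. So each block has at most $8c_2\sqrt h+1$ such times.

Choose $c_2<c_1/20$ and put $z=c_2h/4$. Then any $n$ consecutive times in the stretch include at least $n/3$ with $|\eta_t|\ge2z$. Among the first $3n$ times of the stretch, pair those in the first third with those in the last third. Apply (19) and (20) to
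$$G=\sum_{j=n}^{3n}\mathbf 1\{|\eta_0|\ge2z,\ |\eta_j|\ge2z\}.$$
This gives $\mathbb E_\pi G\ge cn^{2-\kappa}$. Hence, for some $j\in[n,3n]$,
$$\mathbb P(|\eta_0|\ge2z,\ |\eta_j|\ge2z)\ge cn^{1-\kappa}.\tag{21}$$
Since $z$ is a fixed multiple of $n$, letting $\kappa\downarrow1+\gamma$ proves the lower bound for the tail.

*Lower bound for mixing.* Put $E_t=\{|\mathrm{logit}\,X_t|>e^z\}$. With $\psi$ the digamma function,
$$\mathbb E(|\mathrm{logit}\,X_t|\mid\mathcal C_t)\le2\psi(\tau)-\psi(\tau\mu_t)-\psi(\tau(1-\mu_t))\le Ce^{|\eta_t|}.$$
So $\mathbb P(E_t\mid\mathcal C_t)\le Ce^{-z/2}$ when $|\eta_t|\le z/2$. It follows that $\mathbb P(E_t)\le n^{-\gamma+o(1)}$.

If $\eta_t\le-2z$, the conditional density of $X_t$ is at most $C\mu_t/x$ on $(0,1/2]$, and $\mathbb P(X_t>1/2\mid\mathcal C_t)\le2\mu_t$. Therefore
$$\mathbb P(E_t^c\mid\mathcal C_t)\le C\mu_t(1+e^z)\le Ce^{-z}.$$
The case $\eta_t\ge2z$ is symmetric. With $j$ as in (21),
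$$\alpha_X(n)\ge\mathbb P(E_0\cap E_j)-\mathbb P(E_0)^2\ge cn^{1-\kappa}-Ce^{-z}-n^{-2\gamma+o(1)}.$$
The first term dominates because $\kappa-1<2\gamma$. Let $\kappa\downarrow1+\gamma$. ∎

### 7.9 Proof of Theorem 5.1

Since $\Phi(1)\ne0$, the two polynomials remain coprime for $\rho$ near $1$. Theorem 3.1(a) then gives geometric ergodicity. Write $P_\rho$ and $\pi_\rho$ for the kernel and the invariant law on the unrestricted state space, which is locally compact.

Let $\pi$ be a vague limit of $\pi_\rho$ along a sequence $\rho\uparrow1$. Take compactly supported continuous functions $G\ge0$ and $0\le\chi\le1$. By the Feller property, $P_\rho G(y)$ is jointly continuous in $(\rho,y)$. Hence
$$\pi(\chi PG)=\lim\pi_\rho(\chi P_\rho G)\le\lim\pi_\rho(G)=\pi(G).$$
So $\pi P\le\pi$. The two measures have the same finite mass, so $\pi$ is invariant, and the hypothesis forces $\pi=0$. Therefore $\pi_\rho(K)\to0$ for every bounded $K$.

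Under $\pi_\rho$, the sequence $(1-\rho B)^d\eta_t$ is bounded uniformly in $\rho$. Fix $M$ and $n\ge q$. On $1\le t\le n$, the sequence $\rho^{-t}\eta_t$ differs from a polynomial of degree less than $d$ by at most a constant depending on $n$.

If $|\eta_t|\le M$ at $d$ of these times, interpolation places $Y_n$ in a bounded set $K$ that does not depend on $\rho$. Thus
$$n\,\pi_\rho(|\eta|\le M)\le d+n\,\pi_\rho(K).$$
Let $\rho\uparrow1$ and then $n\to\infty$. This shows that $|\eta_t|\to\infty$ in probability. The claim follows from $\mathbb E\{\min(X_t,1-X_t)\mid\mathcal C_t\}\le e^{-|\eta_t|}$. ∎
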